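# Facilitating Matches in Rounds on Matroid Allocation Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A facilitator with a limited budget asks the users of an allocation platform to accept additional resources. Trabelsi, Adiga, Aumann, Kraus and Ravi showed how to find the best single batch of requests that protects the agents however many of them comply. This protection can cost half of the attainable allocation. We show that the loss can be removed if the facilitator makes its requests in rounds and observes the replies. Our results are as follows.

(i) Suppose the platform has agent demands and one matroid constraint. Let OPT be the best allocation size within the budget when nobody is protected. A polynomial-time $r$-round policy keeps the strong guarantees, respects the same budget, and attains $\frac{r}{r+1}\mathrm{OPT}$, less one unit per refused request. After $\lfloor 2\sqrt{\mathrm{OPT}}\rfloor$ rounds, only the loss from refusals remains.

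(ii) We determine the worst-case loss under full compliance exactly for every $r$. Finding the best policy for a given instance is NP-hard for every fixed $r\ge2$.

(iii) For one round, we extend the exact algorithm from matchings to the intersection of two matroids. For laminar quotas and polynomially bounded integer costs, it runs in almost-linear time.

## 1 Introduction

Housing portals and classroom schedulers collect from each user a list of acceptable resources and compute an allocation of maximum size. An adviser often cannot change this procedure, but can ask users to lengthen their lists. Trabelsi et al. [1] call such an adviser a *facilitator* and ask it to make two promises:

- **No harm:** an agent who was certain to be served remains so.
- **Benefit to relaxers:** an agent who follows the advice is certain to be served.

The promises are *strong* if they survive any pattern of refusals. The main theorem of [1] finds, in the one-to-one setting, an optimal set of requests with both strong promises and bounded cost.

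That optimum can be only half of what the same budget buys without the promises. The reason is that one request may become safe only after another has been accepted. We therefore let the facilitator wait for replies before making further requests. It gains no other power: accepted relaxations cannot be withdrawn, every request is charged to the budget, and the platform runs once and breaks ties as it wishes.

**Summary of Contributions.**

*(a) Larger allocations under the strong guarantees.* Consider a platform with demands and one matroid constraint. Let $\mathrm{OPT}_1$ be the optimum for a single batch with the strong guarantees, and OPT the optimum without guarantees. If $t$ of its requests are refused, our $r$-round policy obtains an allocation of size at least

$$\max\{\mathrm{OPT}_1,\ \mathrm{OPT}-\Lambda(s,r)\}-t,\qquad \Lambda(s,r)=\max\left\{0,\left\lfloor\frac{s-\lfloor r^2/4\rfloor}{r+1}\right\rfloor\right\}.$$

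Here $s$ is the smaller of OPT and the largest number of requests that the budget can pay for (Theorem 1). The one-to-one case with $r=1$ and $t=0$ is the optimality guarantee of [1, Theorem 1].

*(b) A more general and faster one-round algorithm.* We compute an optimal single batch in polynomial time even with a second matroid constraint on the agents' side (Theorem 2). For laminar quotas and polynomially bounded integer costs, the time is $m^{1+o(1)}$ on instances of size $m$. In the one-to-one case this is at most $n^{2+o(1)}$, where $n$ counts agents and resources. The bound in [1] is $O(n^3\log n)$.

*(c) Protection for all agents.* If a platform as in (a) breaks ties by a fixed priority order or a fixed lottery over such orders, no agent is worse off. This includes agents who were not certain to be served (Theorem 4).

*(d) Lower bounds.* Already on one-to-one platforms, the loss $\Lambda(s,r)$ cannot be reduced for any $s$ and $r$ (Theorem 5). Exact optimization is NP-hard for every fixed $r\ge2$ (Theorem 6).

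## 2 Related Work

**Advising agents to relax restrictions.** The closest work is [1]. Its Lemma 2 shows that each pair in a minimal relaxation with the strong guarantees adds one to the matching size. Its algorithm combines a preference for original pairs with binary search. Section 4.1 uses both ideas and proves the lemma in greater generality. Advice to a single agent is studied in [2]. In [3] the platform produces a separate matching in each of several rounds, whereas our rounds are rounds of advice before a single allocation.

**Building matchings in stages.** Kalinowski et al. [4] add edges over time to maximize cumulative flow or matching size. Feng and Niazadeh [5] study allocation when agents arrive in batches. These models have no participation guarantees. Our $O(\sqrt s)$ bound is in the spirit of the phase count of Hopcroft and Karp [6]. However, our rounds are limited by what can safely be requested, and an augmenting path may have to be spread over many of them.

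**Lotteries and flows.** Random matching with acceptable and unacceptable partners was studied by Bogomolnaia and Moulin [7]. Our running times come from a reduction to minimum-cost flow and the algorithm of van den Brand et al. [8]. Any faster flow algorithm, such as the randomized one announced in [9], can be substituted.

## 3 Definitions and Problem Formulation

### 3.1 Preliminaries

**The setting.** There are agents $X$, resources $Y$, and disjoint sets $E,E_R\subseteq X\times Y$ of *compatible* and *relaxable* pairs. Put $U=E\cup E_R$ and $m=|X|+|Y|+|U|$. Agent $x$ has an integer demand $1\le d(x)\le m$. The *profile* $\deg F\in\mathbb N^X$ of $F\subseteq U$ counts the pairs of each agent in $F$. Vectors are compared coordinatewise, and $\chi_x$ is the unit vector of $x$.

**Costs.** A *relaxation* is a set $F\subseteq E_R$. Its cost is $u(F)=\sum_{e\in F}u(e)$, where each $u(e)$ is a nonnegative rational. This covers both aggregation functions of [1]: *total cost*, where $u$ is the discomfort, and *size*, where $u\equiv1$. The budget is $\beta$, and we may assume $0\le\beta\le u(E_R)$.

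**Allocations.** We consider three kinds of platform. General matroids are given by independence oracles.

- A *matroid platform* has a matroid $\mathcal M$ on $U$. An allocation is an independent set $M$ with $\deg M\le d$.
- A *laminar platform* is a matroid platform in which $\mathcal M$ is defined by upper quotas on a laminar family of subsets of $U$, given as a tree of size $O(m)$. This covers one-to-one, one-to-many, many-to-one and many-to-many allocation, with type quotas inside resources and caps on nested groups of resources.
- A *two-matroid platform* has matroids $\mathcal M$ and $\mathcal N$ on $U$, where every independent set of $\mathcal N$ has profile at most $d$. An allocation is a common independent set. This includes matroid platforms and also allows quotas on groups of agents.

For $H\subseteq U$, let $\mu(H)$ be the maximum size of an allocation contained in $H$. Let $\gamma_H(x)$ be the least number of resources that $x$ receives in such a maximum allocation, and put $\Gamma(H)=\{x:\gamma_H(x)=d(x)\}$. Adding one pair raises $\mu$ by at most one.

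**Results used.**

- *Matroid intersection* [10, 11]. The maximum size of a common independent set of matroids $\mathcal N,\mathcal M$ on $H$ equals $\min_{A\subseteq H}\{\mathrm{rk}_{\mathcal N}(A)+\mathrm{rk}_{\mathcal M}(H\setminus A)\}$. A cheapest common independent set of a given size can be found in polynomial time.
- *Rado–Perfect theorem* [12]. Let $(U_j)_{j\in J}$ be a finite family of subsets of the ground set of a matroid. The sets $I\subseteq J$ that have distinct representatives $e_j\in U_j$ forming an independent set are the independent sets of a matroid on $J$.
- *Minimum-cost flow* [8]. On networks with $O(m)$ arcs and polynomially bounded integer data, an exact integral minimum-cost flow can be computed deterministically in $m^{1+o(1)}$ time.

### 3.2 Participation Guarantees

Let $H$ be the set of currently compatible pairs. For $\hat E\subseteq U\setminus H$ we define two guarantees *for $H$*.

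**Strong no harm (SNH):** $\gamma_{H\cup F}\ge\gamma_H$ for every $F\subseteq\hat E$.

**Strong benefit (SB):** for every $F\subseteq\hat E$ and every $e=(x,y)\in F$,
$$\gamma_{H\cup F}(x)\ \ge\ \min\{d(x),\ \gamma_{H\cup(F-e)}(x)+1\}.$$

With unit demands these say that $\Gamma(H\cup F)$ contains $\Gamma(H)$ and all agents of $F$, which are the definitions in [1]. For larger demands, [1] passes to unit-demand copies of the agents, while we count guaranteed resources directly. A set with both guarantees is called *SNH-SB*.

### 3.3 Problem Statement

**Definition 1.** An *$r$-round policy* starts with $H_1=E$. In round $i$ it requests a set $Q_i\subseteq E_R$ of pairs not requested before, chosen according to the earlier replies. An arbitrary subset of $Q_i$ is accepted and added to $H_i$, giving $H_{i+1}$. The *outcome* is $\mu(H_{r+1})$. The policy is *admissible* if, for every sequence of replies, each $Q_i$ is SNH-SB for $H_i$ and $u(Q_1\cup\dots\cup Q_r)\le\beta$.

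Under an admissible policy $\gamma$ never decreases, so a promise made in any round still holds when the platform runs. We compare the outcome with

$$\mathrm{OPT}=\max\{\mu(E\cup F):F\subseteq E_R,\ u(F)\le\beta\},$$

and with $\mathrm{OPT}_1$, the same maximum over relaxations that are SNH-SB for $E$. Note that OPT also bounds the optimum under each weaker guarantee of [1]. Finally, let

$$s=\min\big\{\mathrm{OPT},\ \max\{|F|:F\subseteq E_R,\ u(F)\le\beta\}\big\}.$$

### 3.4 An example

Take a one-to-one platform with $E=\{(x_1,y_1)\}$, $E_R=\{(x_1,y_2),(x_2,y_1)\}$ and size budget 2. If only $(x_2,y_1)$ is accepted, neither agent is certain to be served. Hence $\mathrm{OPT}_1=1$, while $\mathrm{OPT}=2$.

A two-round policy first requests $(x_1,y_2)$, and requests $(x_2,y_1)$ only if $x_1$ accepts. It is admissible, and it serves both agents if both accept. Disjoint copies give the same factor of two on arbitrarily large instances.

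## 4 Algorithmic Solutions

Our main result is the following.

**Theorem 1.** *On a matroid platform, for every $r\ge1$ there is a polynomial-time admissible $r$-round policy whose outcome is at least*
$$\max\{\mathrm{OPT}_1,\ \mathrm{OPT}-\Lambda(s,r)\}-t,$$
*where $t$ is the number of its requests that are refused. In particular, the outcome is at least $\frac r{r+1}\mathrm{OPT}-t$, and it is at least $\mathrm{OPT}-t$ when $r\ge\lfloor2\sqrt s\rfloor$. On laminar platforms with polynomially bounded integer costs, each round takes deterministic $m^{1+o(1)}$ time.*

Section 4.1 obtains the first term of the maximum and Section 4.2 the second.

### 4.1 One round

Algorithm 1 adds a penalty $K$ to the cost of every relaxable pair. With $K=\beta+1$, it admits only relaxations in which every pair adds one to the allocation size. We will also use it with $K=0$.

> **Algorithm 1** (parameter $K$)
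> 1. Set $c(e)=0$ for $e\in E$, and $c(e)=K+u(e)$ for $e\in E_R$.
> 2. Call $k\in\{0,\dots,|E_R|\}$ *feasible* if some allocation $M_k\subseteq U$ of size $\mu(E)+k$ has $c(M_k)\le kK+\beta$.
> 3. Find the largest feasible $k$ by binary search, and return $M_k\setminus E$.

**Theorem 2.** *On a two-matroid platform, Algorithm 1 with $K=\beta+1$ returns in polynomial time an SNH-SB relaxation of cost at most $\beta$. It maximizes the allocation size among all SB relaxations of cost at most $\beta$, and hence attains $\mathrm{OPT}_1$. On laminar platforms with polynomially bounded integer costs, it runs in deterministic $m^{1+o(1)}$ time.*

Call a relaxation $F$ *tight* if $\mu(E\cup F)=\mu(E)+|F|$. The next two lemmas hold on two-matroid platforms and reduce the problem to tight relaxations.

**Lemma 1.** *Let $\hat E$ be SB for $H$, let $F\subseteq\hat E$, and let $e=(x,y)\in\hat E\setminus F$. If $\mu(H\cup F+e)=\mu(H\cup F)$, then $x\in\Gamma(H\cup F)$.*

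**Proof of Lemma 1.** Every maximum allocation of $H\cup F$ remains maximum after $e$ is added. So $\gamma_{H\cup F+e}(x)\le\gamma_{H\cup F}(x)$. This is consistent with SB only if $\gamma_{H\cup F}(x)=d(x)$. ∎

**Lemma 2.**

1. *A tight relaxation is SNH-SB for $E$, and all its subsets are tight.*
2. *Every relaxation $\hat E$ that is SB for $E$ has a tight subset $F$ with $\mu(E\cup F)=\mu(E\cup\hat E)$.*

**Proof of Lemma 2(1).** Each pair raises $\mu$ by at most one, so every subset $F$ of a tight relaxation is tight. Let $M$ be a maximum allocation of $E\cup F$. Since $|M\cap E|\le\mu(E)$, we have $F\subseteq M$. Thus $M\setminus F$ is maximum in $E$, which gives SNH. For each $e\in F$, the allocation $M-e$ is maximum in $E\cup(F-e)$, which gives SB. ∎

**Proof of Lemma 2(2).** Let $F$ be an inclusion-maximal tight subset of $\hat E$, and put $H=E\cup F$. For $A\subseteq H$ let
$$f(A)=\mathrm{rk}_{\mathcal N}(A)+\mathrm{rk}_{\mathcal M}(H\setminus A).$$
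The minimum of $f$ is $\mu(H)$. As $f$ is submodular, a union of minimizers is a minimizer.

We may assume $F\ne\hat E$. Fix $e=(x,y)\in\hat E\setminus F$. By maximality, $\mu(H+e)=\mu(H)$, so Lemma 1 gives $x\in\Gamma(H)$.

Let $\mathcal M'$ be $\mathcal M|H$ with $e$ added as a coloop. A common independent set of $\mathcal N|(H+e)$ and $\mathcal M'$ of size $\mu(H)+1$ would consist of $e$ and a maximum allocation of $H$. It would have $d(x)+1$ pairs at $x$, which $\mathcal N$ forbids. Hence some $A'\subseteq H+e$ satisfies
$$\mathrm{rk}_{\mathcal N}(A')+\mathrm{rk}_{\mathcal M'}((H+e)\setminus A')=\mu(H).$$
If $e\notin A'$, the left side would be $f(A')+1>\mu(H)$. So $A'=A_e+e$ with $A_e\subseteq H$. The equation then shows that $A_e$ minimizes $f$ and spans $e$ in $\mathcal N$.

The union $A$ of the sets $A_e$ minimizes $f$ and spans $\hat E\setminus F$ in $\mathcal N$. Therefore
$$\mu(E\cup\hat E)\le\mathrm{rk}_{\mathcal N}\big(A\cup(\hat E\setminus F)\big)+\mathrm{rk}_{\mathcal M}(H\setminus A)=f(A)=\mu(H).\qquad∎$$

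**Proof of Theorem 2.** An allocation of size $\mu(E)+k$ contains at least $k$ relaxable pairs. Since $K>\beta$, it has $c$-cost at most $kK+\beta$ if and only if it contains exactly $k$ of them and their $u$-cost is at most $\beta$. So $k$ is feasible exactly when there is a tight relaxation of size $k$ within the budget.

By Lemma 2(1), the feasible values form an interval starting at 0, and the output is SNH-SB. By Lemma 2(2) and $u\ge0$, no SB relaxation within the budget does better.

Each test is a weighted matroid intersection. On a laminar platform it is a minimum-cost flow problem. Take $U$ as the root of the laminar family, and use the following arcs:

- from the source to each agent $x$, with capacity $d(x)$;
- for each pair $e=(x,y)$, from $x$ to the smallest laminar set containing $e$, with capacity 1 and cost $c(e)$;
- from each laminar set to its parent, and from the root to the sink, with the set's quota as capacity.

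Integral flows of value $j$ correspond to allocations of size $j$. We may cap the quotas at $m$ and, for integer costs, round $\beta$ down. There are $O(m)$ arcs and $O(\log m)$ tests, which gives the time bound. ∎

With $K=0$, the value $k$ is feasible exactly when $\mu(E)+k\le\mathrm{OPT}$. Algorithm 1 then returns, in the same time, a relaxation within the budget that attains OPT.

### 4.2 Several rounds

In this subsection the platform is a matroid platform. Call $L\subseteq U\setminus H$ *free* for $H$ if $M\cup L$ is independent in $\mathcal M$ for some maximum allocation $M$ of $H$. The set $M\cup L$ may exceed the demands. Subsets of free sets are free. In the one-to-one case, $L$ is free when its resources are distinct and some maximum matching leaves all of them unused.

Algorithm 2 starts from a relaxation that is optimal without guarantees. In each round it requests the pending pairs of fully guaranteed agents, together with a largest free set of other pending pairs.

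> **Algorithm 2** (parameter $r$)
> 1. Set $H\leftarrow E$, and let $P$ be the output of Algorithm 1 with $K=0$.
> 2. For $i=1,\dots,r$:
>    - (a) Replace $P$ by an inclusion-minimal subset with the same value of $\mu(H\cup P)$.
>    - (b) Let $S$ be the set of pairs in $P$ whose agents lie in $\Gamma(H)$.
>    - (c) Let $L$ be a largest subset of $P\setminus S$ that is free for $H$.
>    - (d) Request $S\cup L$, add the accepted pairs to $H$, and delete $S\cup L$ from $P$.

**Theorem 3.** *On a matroid platform, Algorithm 2 is an admissible policy that takes polynomial time per round. If $t$ requests are refused, its outcome is at least $\mathrm{OPT}-\Lambda(s,r)-t$. On laminar platforms with polynomially bounded integer costs, each round takes deterministic $m^{1+o(1)}$ time.*

Lemmas 3 and 4 show that each round is safe, because the requested pairs act like private resources of their agents. Lemma 5 shows that each round uses up at least as many pending pairs as there are units still to be gained, and that this gap shrinks every two rounds.

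Let $\Pi(H)$ be the set of profiles of allocations in $H$. It is closed downwards. For $b\in\mathbb N^X$ define
$$\Pi\oplus b=\{v\in\mathbb N^X:\ v\le d,\ \text{ and } v\le a+b\text{ for some }a\in\Pi\}.$$
This is the effect of giving each agent $x$ access to $b(x)$ private resources. We have $(\Pi\oplus b)\oplus b'=\Pi\oplus(b+b')$; for the inclusion $\supseteq$, use the intermediate vector $\min\{d,a+b\}$.

**Lemma 3.** *Let $H\subseteq U$ and $L,P,S\subseteq U\setminus H$.*

1. *Every $a\in\Pi(H)$ is at most the profile of some maximum allocation of $H$.*
2. *If $L$ is free for $H$, then $\Pi(H\cup L)=\Pi(H)\oplus\deg L$.*
3. *$P$ has a subset of size at least $\mu(H\cup P)-\mu(H)$ that is free for $H$.*
4. *If all agents of $S$ lie in $\Gamma(H)$, then $\Pi(H\cup S)=\Pi(H)=\Pi(H)\oplus\deg S$.*

**Proof of Lemma 3.** Let $D$ consist of $d(x)$ *slots* for each agent $x$. Associate with each slot of $x$ the set of pairs of $x$ in $H$, and with each $e\in U\setminus H$ the set $\{e\}$. The Rado–Perfect theorem gives a matroid $R$ on $D\cup(U\setminus H)$.

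For $J\subseteq D$, the set $J\cup L$ is independent in $R$ exactly when some allocation $M\subseteq H$ has the slot counts of $J$ as its profile and $M\cup L$ is independent in $\mathcal M$. In particular, $D$ has rank $\mu(H)$, and the free sets are the independent sets of the contraction $R/D$.

(1) Extend an independent subset of $D$ to a basis of $D$.

(2) The inclusion $\subseteq$ follows by deleting the pairs of $L$ from an allocation. Conversely, let $v\le d$ and $v\le a+\deg L$ with $a\in\Pi(H)$. Since $L$ is independent in $R/D$, its union with any independent subset of $D$ is independent in $R$. So some $M\subseteq H$ with profile $a$ has $M\cup L$ independent in $\mathcal M$. A subset of $M\cup L$ with profile $v$ is an allocation.

(3) A maximum allocation of $H\cup P$ shows that $D\cup P$ has rank at least $\mu(H\cup P)$ in $R$. So $P$ has rank at least $\mu(H\cup P)-\mu(H)$ in $R/D$.

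(4) Both $\Pi(H\cup S)$ and $\Pi(H)\oplus\deg S$ contain $\Pi(H)$. Let $v$ belong to either of them. Setting its coordinates on $\Gamma(H)$ to zero gives a vector in $\Pi(H)$. By (1), that vector is at most the profile $a$ of a maximum allocation of $H$. As $a=d$ on $\Gamma(H)$, we get $v\le a$, so $v\in\Pi(H)$. ∎

**Lemma 4.** *For $\hat E\subseteq U\setminus H$, the following are equivalent:*

- *(a) $\hat E$ is SB for $H$;*
- *(b) $\Pi(H\cup F)=\Pi(H)\oplus\deg F$ for all $F\subseteq\hat E$;*
- *(c) $\hat E$ is SNH-SB for $H$.*

*They hold if $\hat E$ is the disjoint union of a set $L$ that is free for $H$ and a set $S$ whose agents lie in $\Gamma(H)$.*

**Proof of Lemma 4.** (a)⇒(b). Add the pairs of $F$ one at a time. Suppose $e=(x,y)$ is added to the current set $H'$. If $\mu$ increases, then $\{e\}$ is free for $H'$ by Lemma 3(3). Otherwise $x\in\Gamma(H')$ by Lemma 1. By Lemma 3(2) or 3(4), respectively, $\Pi(H'+e)=\Pi(H')\oplus\chi_x$.

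(b)⇒(c). We first show that
$$\Pi(H'')=\Pi(H')\oplus b\quad\Longrightarrow\quad\gamma_{H''}\ge\min\{d,\gamma_{H'}+b\}.\tag{1}$$
Let $v$ be the profile of a maximum allocation of $H''$. By Lemma 3(1), $v\le\min\{d,a+b\}$ for the profile $a$ of some maximum allocation of $H'$. The vector $\min\{d,a+b\}$ belongs to $\Pi(H'')$, so it equals $v$. Since $a\ge\gamma_{H'}$, this proves (1).

Now take $H''=H\cup F$. The choice $H'=H$ and $b=\deg F$ gives SNH. For $e=(x,y)\in F$, the choice $H'=H\cup(F-e)$ and $b=\chi_x$ gives SB.

The implication (c)⇒(a) is trivial.

For the last claim, let $L'\subseteq L$ and $S'\subseteq S$. Lemma 3(2) gives $\Pi(H\cup L')=\Pi(H)\oplus\deg L'$, so $\Gamma(H)\subseteq\Gamma(H\cup L')$ by (1). Lemma 3(4), applied to $H\cup L'$ and $S'$, now gives (b) for $F=L'\cup S'$. ∎

Let $H_i,P_i$ be the values of $H,P$ after step (a) of round $i$, and let $Q_i=S_i\cup L_i$ be the requested set. Define $H_{r+1},P_{r+1}$ by performing step (a) once more after the last round. Put
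$$\tau_i=\mu(H_i\cup P_i),\qquad k_i=\tau_i-\mu(H_i).$$
We call $k_i$ the *gap*.

**Lemma 5.** *Suppose $t_i$ requests are refused in round $i$.*

1. *For $i\le r$, we have $\tau_i-t_i\le\tau_{i+1}\le\tau_i$ and $k_{i+1}\le k_i$.*
2. *For $i\le r$, we have $|Q_i|\ge k_i$. Also $|P_{r+1}|\ge k_{r+1}$.*
3. *If $i\le r-1$ and $k_{i+2}>0$, then $k_i\ge k_{i+2}+1$.*

**Proof of Lemma 5.** (1) Step (d) removes from $H\cup P$ exactly the refused pairs, and step (a) preserves $\mu(H\cup P)$. Also $\mu(H)$ never decreases.

(2) By Lemma 3(3), $P_i$ has a free subset $L'$ with $|L'|\ge k_i$. The set $L'\setminus S_i$ is free, so $|L_i|\ge k_i-|S_i|$. The bound on $P_{r+1}$ holds because each pair adds at most one to $\mu$.

(3) Otherwise $k_i=k_{i+1}=k_{i+2}>0$. Then neither $\tau$ nor $\mu(H)$ changes in a round $j\in\{i,i+1\}$.

By the minimality of $P_j$, a refusal would lower $\tau$. So all requests in these two rounds are accepted.

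Suppose $e=(x,y)\in L_j$. Since $x\notin\Gamma(H_j)$, some maximum allocation of $H_j$ has a profile $a$ with $a(x)<d(x)$. Lemma 3(2) gives $a+\chi_x\in\Pi(H_j+e)$, so $\mu(H)$ would increase. Hence $L_i=L_{i+1}=\emptyset$.

Thus $H_{i+1}=H_i\cup S_i$, and Lemma 3(4) gives $\Gamma(H_{i+1})=\Gamma(H_i)$. All pending pairs of these agents were requested in round $i$, so $S_{i+1}=\emptyset$. Then $Q_{i+1}=\emptyset$, contradicting (2). ∎

**Proof of Theorem 3.** *Admissibility.* Each $Q_i$ is SNH-SB for $H_i$ by Lemma 4. The sets $Q_1,\dots,Q_r,P_{r+1}$ are disjoint subsets of $P_1$, and $u(P_1)\le\beta$.

*Outcome.* We have $\tau_1=\mathrm{OPT}$. By minimality, $P_1$ lies in every maximum allocation of $E\cup P_1$, so $|P_1|\le s$. Put $\ell=k_{r+1}$. If $\ell>0$, Lemma 5(1) and (3) give $k_{r+1-j}\ge\ell+\lfloor j/2\rfloor$ for $0\le j\le r$. By Lemma 5(2),
$$s\ \ge\ \sum_{i=1}^{r+1}k_i\ \ge\ (r+1)\ell+\lfloor r^2/4\rfloor .$$
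So $\ell\le\Lambda(s,r)$ in all cases. The outcome is $\tau_{r+1}-\ell\ge\mathrm{OPT}-t-\Lambda(s,r)$.

*Running time.* For step (a), find a maximum allocation of $H\cup P$ with the fewest pairs of $P$, and keep those pairs.

For step (b), note that $x\in\Gamma(H)$ exactly when lowering $d(x)$ by one lowers $\mu(H)$.

For step (c), reassign each pair of $P\setminus S$ to its own new agent of demand one, leaving $\mathcal M$ unchanged. Find a maximum allocation of $H\cup(P\setminus S)$ with the fewest reassigned pairs. It corresponds to a basis of $D\cup(P\setminus S)$ in $R$ that contains a basis of $D$. Its reassigned pairs therefore form a largest free subset.

All of these are matroid intersection problems. On a laminar platform, steps (a) and (c) take $O(1)$ flow computations. Step (b) takes one maximum flow: the source arc of $x$ is saturated in every maximum flow exactly when $x$ is unreachable from the source in the residual network. ∎

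**Proof of Theorem 1.** Compute $\mathrm{OPT}_1$ and OPT with Algorithm 1, and $s$ by sorting the costs. If $\mathrm{OPT}_1\ge\mathrm{OPT}-\Lambda(s,r)$, request the tight relaxation of Theorem 2 and stop. By Lemma 2(1), the outcome is $\mathrm{OPT}_1-t$. Otherwise run Algorithm 2.

For the two special cases, note first that $\Lambda(s,r)\le\mathrm{OPT}/(r+1)$. Also, $\Lambda(s,r)=0$ exactly when $s<\lfloor(r+2)^2/4\rfloor$. This is trivial for $s=0$. For $s\ge1$ and $r\ge\lfloor2\sqrt s\rfloor$, it follows from $(r+2)^2/4>s+\sqrt s\ge s+1$. ∎

## 5 Priorities and Lotteries

With unit demands, SNH says nothing about an agent who is served in only some maximum allocations. On matroid platforms such agents are also protected, provided ties are broken by priorities.

A *priority order* is a sequence of turns in which each agent $x$ appears $d(x)$ times. The platform starts with $v=0$. At a turn of $x$, it increases $v(x)$ by one if the result lies in $\Pi(H)$. By Lemma 3(1), the final vector is the profile of a maximum allocation. Serial dictatorship and round robin are examples.

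**Theorem 4.** *On a matroid platform, for every admissible policy, every sequence of replies and every priority order, each agent receives at least as many resources under $H_{r+1}$ as under $E$. Hence, if the order is drawn from a fixed distribution independently of the advice and the replies, no agent's probability of being served decreases.*

**Proof of Theorem 4.** By Lemma 4, it suffices to compare a profile set $\Pi=\Pi(H)$ with $\Pi\oplus\chi_x$. Identify the turns with the slots $D$ from the proof of Lemma 3. On $\Pi$, the rule is the greedy algorithm for $R|D$. By the standard description of that algorithm, a turn succeeds exactly when it is not spanned by the earlier turns.

On $\Pi\oplus\chi_x$, the first turn $j_0$ of $x$ always succeeds. The other turns behave as in the greedy algorithm for $R|(D-j_0)$. Such a turn succeeds exactly when it is not spanned by the earlier turns other than $j_0$. So every turn that succeeded before still succeeds. ∎

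## 6 Lower Bounds

Both theorems of this section use one-to-one platforms, the size cost, and the following lemma.

**Lemma 6.** *On a one-to-one platform, suppose $W\subseteq X\setminus\{x\}$ can be matched in $H$ onto the whole neighborhood of $W\cup\{x\}$. Then $x\notin\Gamma(H)$.*

**Proof of Lemma 6.** By Lemma 3(1), some maximum matching covers $W$. It gives the whole neighborhood to $W$, leaving nothing for $x$. ∎

### 6.1 The loss in Theorem 1 is exact

**Theorem 5.** *For all integers $s,r\ge1$ there is a one-to-one instance with $|E_R|=\beta=s\le\mathrm{OPT}\le s+\lfloor r/2\rfloor$ on which every admissible $r$-round policy has outcome at most $\mathrm{OPT}-\Lambda(s,r)$, even if all requests are accepted.*

It follows that neither the factor $r/(r+1)$ nor the leading constant in $2\sqrt s$ can be improved.

**Proof of Theorem 5.** Let $\ell=\Lambda(s,r)$. If $\ell=0$, take $s$ disjoint relaxable pairs. Otherwise put $k_i=\ell+\lfloor(r+1-i)/2\rfloor$ for $1\le i\le r+1$. Let $I$ be the set of positive integers among $r-1,r-3,\dots$. Then $k_a-k_{a+1}$ is 1 for $a\in I$ and 0 for the other $a\le r$. The instance is as follows.

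- There are agent sets $X_1,\dots,X_{r+1}$ with $|X_i|=k_i$, and an agent $z_a$ for each $a\in I$.
- There are resource sets $Y_0,\dots,Y_r$ with $|Y_0|=k_1$ and $|Y_i|=k_i$ for $i\ge1$.
- $E$ consists of $X_i\times Y_i$ for $1\le i\le r$, and $\{z_a\}\times(Y_a\cup Y_{a+1})$ for $a\in I$.
- $E_R$ contains a matching of $X_i$ into $Y_{i-1}$ for each $1\le i\le r+1$.

So far $|E_R|=(r+1)\ell+\lfloor r^2/4\rfloor\le s$. Add disjoint relaxable pairs on new agents and resources until $|E_R|=s$. The matching $E_R$ leaves one resource of $Y_a$ for each $z_a$. So $\mathrm{OPT}=|X|=s+\lfloor r/2\rfloor$.

We claim that no pair of $X_i$ is requested before round $i$. Let $j$ be the first round in which this fails, with a request $e$ to an agent $x\in X_i$, where $i>j$. In $H_j$, all sets $X_h$ with $h\ge i-1$ have only their original pairs. We apply Lemma 6 to $H_j+e$.

- If $i=r+1$, take $W=X_r$. The neighborhood is $Y_r$.
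- If $2\le i\le r$, let $a$ be the member of $I$ in $\{i-1,i\}$. Take $W=(X_{i-1}\cup\dots\cup X_{a+1}\cup\{z_a\})\setminus\{x\}$. The neighborhood is $Y_{i-1}\cup\dots\cup Y_{a+1}$. Match each of these $X_h$ onto $Y_h$, with $z_a$ in place of $x$.

In both cases $x\notin\Gamma(H_j+e)$, which violates SB. This proves the claim. The $\ell$ agents of $X_{r+1}$ therefore have no compatible resource after $r$ rounds. ∎

### 6.2 Exact optimization is hard from two rounds on

**Theorem 6.** *For every fixed $r\ge2$, it is NP-hard to decide whether a one-to-one instance with the size cost has an admissible $r$-round policy that serves all agents when all requests are accepted.*

**Proof of Theorem 6.** We reduce from 3-dimensional matching [13]. The input consists of disjoint sets $A,B,C$ of size $q$ and triples $\mathcal T\subseteq A\times B\times C$. The question is whether $q$ triples cover all elements. Let $n_v$ be the number of triples containing $v$; we may assume $n_v\ge1$. Create a resource $y_\theta$ for each triple $\theta$, and the following agents.

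- For each $b\in B$ there are $n_b-1$ *holders*, compatible with every $y_\theta$ such that $b\in\theta$. Each has a relaxable pair to a private resource.
- For each $c\in C$ there are $n_c-1$ *fillers*. They have no compatible pairs, and have relaxable pairs to every $y_\theta$ such that $c\in\theta$.
- For each $a\in A$ there is a complete binary tree of agents, with leaves at height 1 and the root at height $r$. Each internal node $v$ has a resource $w_v$ that is compatible with both children of $v$, and $(v,w_v)$ is relaxable. One leaf $x_a$ has relaxable pairs to every $y_\theta$ such that $a\in\theta$. Every other leaf has a relaxable pair to a private resource.

Set $\beta=|X|$. The instance has polynomial size because $r$ is fixed.

*From a solution to a policy.* Let $(\theta_a)_{a\in A}$ be a solution, with $a\in\theta_a$. In round 1, request all pairs to private resources and all pairs $(x_a,y_{\theta_a})$. In round $h\ge2$, request $(v,w_v)$ for all nodes $v$ of height $h$. In round 2, also request a matching of the fillers to the unchosen triples. Stop after any refusal. Each agent receives at most one request, and all agents are served if all accept.

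It remains to check the condition of Lemma 4 in each round. In round 1 the holders lie in $\Gamma(E)$. One maximum matching of $E$ gives the unchosen triples to the holders and each $w_v$ to a child of $v$. So the pairs requested from the leaves form a free set.

In round $h\ge2$, match every earlier relaxer along its relaxed pair, and give $w_v$ to a child of $v$ for every $v$ of height greater than $h$. This matching is maximum, because those relaxers and resources form a vertex cover. It avoids all resources requested in round $h$, so the request is free.

*From a policy to a solution.* Suppose all requests are accepted and all agents are served. Each root $v$ takes $w_v$. Descending the trees, we see that every tree agent uses a relaxed pair. The fillers and the agents $x_a$ number $|\mathcal T|$, so they take all resources $y_\theta$. The holders must then use relaxed pairs too. As $\beta=|X|$, each agent receives exactly one request.

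Let $\theta_a$ be the triple assigned to $x_a$. The fillers of $c$ take all but one of the triples containing $c$. Hence the triples $\theta_a$ cover both $A$ and $C$ exactly once.

We next show that all leaves are asked in round 1. An internal node can be asked only after its sibling or both of its children have relaxed. Otherwise Lemma 6 contradicts SB, with $W$ consisting of an unrelaxed child and the sibling, if there is one.

It follows that no node is asked in a round earlier than its height: the earliest counterexample would have a child or sibling that is an earlier one. So if a node of height $h\ge2$ is asked in round $h$, its sibling has not relaxed before, and both its children were asked in round $h-1$. The roots must be asked in round $r$. Hence all leaves are asked in round 1.

Finally, suppose $a\ne a'$ and the triples $\theta_a,\theta_{a'}$ share some $b\in B$. Let $F=\{(x_a,y_{\theta_a}),(x_{a'},y_{\theta_{a'}})\}\subseteq Q_1$. Let $W$ consist of the holders of $b$, the agent $x_{a'}$, and the siblings of $x_a$ and $x_{a'}$. In $E\cup F$, the neighborhood of $W\cup\{x_a\}$ consists of the $n_b$ triple resources of $b$ and two tree resources, and $W$ can be matched onto it. By Lemma 6, $x_a\notin\Gamma(E\cup F)$, contradicting SB. So the triples $\theta_a$ also cover $B$. ∎

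### 6.3 Rounds do not remove the loss on two-matroid platforms

Let $E=\{(x_1,y_1)\}$ and $E_R=\{(x_2,y_1),(x_3,y_2)\}$, with unit demands and capacities and size budget 2. Add the quota that at most one of $x_1,x_3$ is served. Then $\mathrm{OPT}=2$, but the only allocation of size two excludes $x_1\in\Gamma(E)$. No admissible policy reaches OPT in any number of rounds. Thus Theorem 1, unlike Theorem 2, does not extend to two-matroid platforms.

## 7 Conclusion

On matroid platforms, a facilitator that can wait for replies need not trade allocation size for strong guarantees. Under full compliance, the worst-case loss after $r$ rounds is exactly $\Lambda(s,r)$, which vanishes within $2\sqrt s$ rounds. Each refusal lowers the guaranteed outcome by one unit. The one-round problem can be solved exactly in polynomial time even on two-matroid platforms, while exact optimization is NP-hard for every fixed larger number of rounds.

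Our bounds are stated in terms of the number of refusals, and a multi-round policy may make more requests than a one-round policy. Maximizing the expected outcome under a probabilistic model of compliance remains open.
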